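\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\pA}{\mathrm{A}}
\newcommand{\pB}{\mathrm{B}}
\newcommand{\pC}{\mathrm{C}}
\newcommand{\ABC}{\mathrm{AB}|\mathrm{C}}
\newcommand{\ACB}{\mathrm{AC}|\mathrm{B}}
\newcommand{\opt}{\alpha_*}

\begin{document}

\title{Optimal decay rates of coalescent-based multilocus methods on sequence data: The three-taxon case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under incomplete lineage sorting, a species tree must be inferred from many loci, whose gene trees are seen only through finite sequences. For three taxa and exactly known gene trees, Roch computed the exponential decay rate of the failure probability of several methods and showed that maximum likelihood is optimal. He left open the case of gene tree estimation error. We determine the optimal decay rate for loci with $k$ sites, up to a factor $1+o(1)$ as $k\to\infty$, uniformly in the internal branch length. A single method, given neither the divergence times nor the population size, attains this rate on every tree under the two-state model. It attains $99\%$ of it under the Jukes--Cantor model. Under the two-state model, maximum likelihood is strictly suboptimal.
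\end{abstract}

\section{Introduction}

Gene lineages need not coalesce in the first ancestral population that they share. This phenomenon, incomplete lineage sorting (ILS), makes gene trees differ from each other and from the species tree~\cite{Mad97,DR09}. Its standard model is the multispecies coalescent~\cite{RY03}. Many multilocus methods are consistent under this model, so a finer criterion is needed to choose among them.

Roch~\cite{Roc13} compared methods by the exponential rate at which their failure probability decays with the number of loci. He considered three taxa, an internal branch of length $t$, and gene trees known without error. Maximum likelihood (ML) then coincides with GLASS, has rate $t$, and dominates the other methods. The rates of $R^*$ and STEAC are asymptotic to $\frac34t^2$ and $\frac38t^2$ as $t\to0$. He posed the extension to estimated gene trees as an open problem.

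Later work on loci with $k$ sites found the order of magnitude of the data requirement. Dasarathy, Nowak and Roch~\cite{DNR15} showed that order $t^{-2}$ loci suffice for every $k$. Mossel and Roch~\cite{MR17} showed that order $1/(t^2\sqrt k)$ loci are necessary and sufficient for distance-based estimation when $k=t^{-2+2\kappa}$ with $0<\kappa<1$. Their upper bound was extended beyond the molecular clock in~\cite{DMNR17}. Zhu and Yang~\cite{ZY21} compared several three-taxon methods by approximations and simulations. These results do not give the optimal rate, nor do they say whether one method can attain it on all trees.

Here we address both questions. We obtain the optimal rate with its constant, over the whole transition from order $t^2\sqrt k$ to the value $t$ of~\cite{Roc13}. We then prove a domination result for a rescaled form of ML, and we show that it fails for ML itself.

\section{Materials and Methods}

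\subsection{Multispecies coalescent with sequences: Three-taxon case}

We use the coalescent model of~\cite{Roc13}. The species tree $S$ is ultrametric, with taxa $\pA,\pB,\pC$. All populations have the same size $N$, and time is measured in units of $N$ generations. Unless stated otherwise, $S$ has topology $\ABC$, divergence times $\tau_{\mathrm{AB}}<\tau_{\mathrm{ABC}}$, and internal branch length
$$t=\tau_{\mathrm{ABC}}-\tau_{\mathrm{AB}}.$$
At each of $L$ independent loci, one lineage is sampled per taxon. Any two lineages in the same population coalesce at rate $1$.

Each locus has $k$ sites, which evolve independently on its gene tree. A site has $r$ states, where $r=2$ (the two-state symmetric model) or $r=4$ (the Jukes--Cantor model). The state at the root is uniform, and along each branch it is redrawn uniformly at rate $\mu/2$. The parameter $\mu$ is proportional to $N$, and we regard it as part of $S$. Two lineages that coalesce at time $\tau$ differ at a site with probability $p(\mu\tau)$, where
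$$p(x)=(1-1/r)(1-e^{-x}).$$

The counts $n$ of the site patterns $xxx$, $xxy$, $xyx$, $yxx$, $xyz$ form a sufficient statistic for a locus. We write $P_S$ for the law of $n$, and $\widehat Q$ for the empirical distribution of $n$ over the $L$ loci. The tree obtained from $S$ by exchanging $\pB$ and $\pC$ is $S^\dagger$.

Fix arbitrary compact intervals $[\mu_-,\mu_+]$ and $[x_-,x_+]$ in $(0,\infty)$. Let $\Theta$ be the set of resolved species trees, of all three topologies, for which $\mu\in[\mu_-,\mu_+]$ and both divergence times lie in $[x_-/\mu,x_+/\mu]$. No lower bound is placed on $t$. The closure $\overline\Theta$ also contains the star trees.

Two measures of information will appear. The Fisher information that one site of two sequences carries about their coalescence time, at the time $\tau_{\mathrm{ABC}}$, is
$$J=\frac{\mu^2p'(b)^2}{p(b)(1-p(b))}=\frac{(r-1)\mu^2}{(e^b-1)(e^b+r-1)},\qquad b=\mu\tau_{\mathrm{ABC}}.$$
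Next, let $\mathcal I$ be the Fisher information matrix of one site of all three sequences for the two coalescence times. Evaluate it at the times $\tau_{\mathrm{ABC}}$ and $\tau_{\mathrm{ABC}}+\ell$, with $\ell>0$. The information about the first time when the second is unknown is
$$I(\ell)=\mathcal I_{11}-\mathcal I_{12}^2/\mathcal I_{22}.$$
Finally, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and set
\begin{equation}\label{eq:beta}
\Psi(\lambda)=\frac1\lambda\int_{-\infty}^{\infty}\Big(\sqrt{\Phi(z+\lambda)}-\sqrt{\Phi(z)}\Big)^2dz,
\qquad
\beta(S)=t\,\Psi\big(t\sqrt{kJ}\big).
\end{equation}

\subsection{Multilocus methods}

A method is a possibly randomized rule that maps the sequences to a topology. It is \emph{symmetric} if relabelling the taxa in the input relabels the output in the same way. This excludes rules such as always answering $\ABC$. The methods below break ties uniformly and are symmetric. We write $D$ for the Kullback--Leibler divergence.

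\paragraph{ML}
Maximizing the likelihood of the sequences amounts to minimizing $D(\widehat Q\|P_U)$ over $U\in\overline\Theta$. A star tree counts as a tie among the three topologies. In \emph{ML with known $\mu$}, only trees with the true value of $\mu$ are considered.

\paragraph{RML}
\emph{Rescaled ML} gives each topology the score
$$\inf_U\ \frac{D(\widehat Q\|P_U)}{\beta(U)},$$
where $U$ ranges over the trees in $\Theta$ with that topology. It returns the topology with the lowest score. Weighing each hypothesis against the error exponent that is achievable under it is the competitive minimax principle of Feder and Merhav~\cite{FM02}. In general that principle secures only a fraction of the optimal exponent.

\paragraph{GLASS, $R^*$ and STEAC}
At each locus, take the distance between two taxa to be the fraction of sites at which they differ. GLASS~\cite{MR10} joins the pair with the smallest minimum distance over loci. STEAC~\cite{LYPE09} joins the pair with the smallest average distance; this sequence-based version is the one underlying~\cite{DNR15}. For $R^*$~\cite{DDBR09}, a resolved topology is estimated at each locus by any symmetric rule, and the most frequent one is returned.

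\subsection{Large-deviations approach}

The decay rate of a method $\mathbb M$ on $S$ is
$$\alpha_{\mathbb M}(S)=\liminf_{L\to\infty}-\frac1L\ln\P[\text{$\mathbb M$ fails on $L$ loci from $S$}].$$
Here $k$ is fixed. All our upper bounds also hold with $\limsup$. The \emph{optimal rate} $\opt(S)$ is the supremum of $\alpha_{\mathbb M}(S)$ over symmetric methods, including those designed with the parameters of $S$ in hand.

We use two standard facts about positive laws $P,P'$ on a finite set $\mathcal X$~\cite[Chapter~11]{CT06}. The first is Sanov's theorem. For $L$ samples from $P$, every $x\ge 0$ and every open set $O$ of laws,
\begin{equation}\label{eq:sanov}
\begin{gathered}
\P[D(\widehat Q\|P)\ge x]\le (L+1)^{|\mathcal X|}e^{-Lx},\\
\limsup_{L\to\infty}-\frac1L\ln\P[\widehat Q\in O]\le\inf_{Q\in O}D(Q\|P).
\end{gathered}
\end{equation}
The second is Chernoff's theorem. The least sum of the two error probabilities in testing $P$ against $P'$ decays at rate $-\min_{0\le s\le1}\ln\sum P^sP'^{1-s}$.

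For $P_S$ and $P_{S^\dagger}$, this minimum is at $s=1/2$, by symmetry and convexity. A symmetric method fails equally often on $S$ and $S^\dagger$, so Chernoff's theorem bounds its rate. The method that picks the likeliest of the three relabellings of $S$ attains the bound. Hence, for every $k$,
\begin{equation}\label{eq:bhat}
\opt(S)=-\ln\sum_n\sqrt{P_S(n)P_{S^\dagger}(n)}.
\end{equation}

\section{Results}

\subsection{A domination result}

\begin{claim}[Domination]\label{cl:dom}
For every $\eps>0$ there is a $k_0=k_0(\eps,\Theta)$ such that, for all $k\ge k_0$, all $S\in\Theta$ and every symmetric method $\mathbb M$,
$$\alpha_{\mathrm{RML}}(S)\ge
\begin{cases}(1-\eps)\,\alpha_{\mathbb M}(S)&\text{if }r=2,\\ 0.99\,\alpha_{\mathbb M}(S)&\text{if }r=4.\end{cases}$$
\end{claim}

The competitor $\mathbb M$ may depend on the divergence times and on $\mu$, whereas RML does not. The claim follows from Claims~\ref{cl:opt} and~\ref{cl:rml} below, because $1/\sqrt{1.02}>0.99$.

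Our problem resembles that of finding the one outlying sample among three, with the pairs of taxa as samples. Li, Nitinawarat and Veeravalli~\cite{LNV14} showed that the optimal exponent for that problem is attainable when the typical distribution is known. They also showed that it is not attainable when both distributions are unknown and unrestricted. Here both are unknown. The optimum is attainable because the limiting family has a totally positive hazard rate (Lemma~\ref{lem:ideal}).

\subsection{Decay rates}

The proofs of the following claims are in the appendix.

\paragraph{Optimal rate}
As observed in~\cite{MR17}, the signal comes from loci whose first coalescence is within order $k^{-1/2}$ of the divergence times. Estimation error smooths the jump in the density of that coalescence time into the profile $\Phi$. This produces the function $\Psi$.

\begin{claim}[Optimal rate]\label{cl:opt}
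As $k\to\infty$, uniformly over $S\in\Theta$,
$$\opt(S)=(1+o(1))\;t\int_0^\infty e^{-\ell}\,\Psi\big(t\sqrt{kI(\ell)}\big)\,d\ell .$$
If $r=2$, then $I(\ell)=J$, so $\opt(S)=(1+o(1))\beta(S)$. If $r=4$, then $J\le I(\ell)\le1.02\,J$, and $\opt(S)\le(\sqrt{1.02}+o(1))\beta(S)$. Further, if $t\sqrt k\to0$, then
$$\opt(S)\sim c_0\,t^2\sqrt k\int_0^\infty e^{-\ell}\sqrt{I(\ell)}\,d\ell,
\qquad c_0=\frac14\int_{-\infty}^\infty\frac{\varphi^2}{\Phi}\approx0.2258,$$
and if $t\sqrt k\to\infty$, then $\opt(S)\sim t$.
\end{claim}

\paragraph{RML}
Around each $P_S$, draw the divergence ball of radius $(1-\eps)\beta(S)$. We show that, for large $k$, balls belonging to different topologies never meet. With~\eqref{eq:sanov} this gives the following.

\begin{claim}[RML]\label{cl:rml}
As $k\to\infty$, uniformly over $S\in\Theta$,
$$\alpha_{\mathrm{RML}}(S)\ge(1-o(1))\,\beta(S).$$
\end{claim}

\paragraph{ML}
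The rate of ML has the optimal order. It loses a constant factor when $t$ is comparable to the estimation error.

\begin{claim}[ML]\label{cl:ml}
There is a $c=c(\Theta)>0$ such that $\alpha_{\mathrm{ML}}(S)\ge c\,\opt(S)$ for all large $k$ and all $S\in\Theta$, whether or not $\mu$ is known.

Now let $r=2$. Fix $\mu\in[\mu_-,\mu_+]$ and $\tau_{\mathrm{ABC}}$ with $x_-<\mu\tau_{\mathrm{ABC}}<x_+$. Fix any $\lambda\in(0,\infty)$, and let $S_k$ have $t=\lambda/\sqrt{kJ}$. Then ML with known $\mu$ satisfies
$$\limsup_{k\to\infty}\frac{\alpha_{\mathrm{ML}}(S_k)}{\opt(S_k)}<1=\lim_{k\to\infty}\frac{\alpha_{\mathrm{RML}}(S_k)}{\opt(S_k)}.$$
\end{claim}

\paragraph{GLASS, $R^*$ and STEAC}
For comparison, we record some elementary bounds. The bound for $R^*$ is its rate on exact gene trees, as computed in~\cite{Roc13}.

\begin{claim}[GLASS, $R^*$ and STEAC]\label{cl:other}
There is a $C=C(\Theta)$ such that, for all $k$ and all $S\in\Theta$, we have $\alpha_{\mathrm{GLASS}}(S)=0$, $\alpha_{\mathrm{STEAC}}(S)\le Ct^2$, and
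$$\alpha_{R^*}(S)\le-\ln\Big(2\sqrt{\tfrac13e^{-t}\big(1-\tfrac23e^{-t}\big)}+\tfrac13e^{-t}\Big)=\tfrac34t^2+O(t^3).$$
\end{claim}

\section{Discussion}

The quantity $1/\sqrt{kJ}$ is the standard error of a coalescence time estimated from two sequences. Thus $t\sqrt{kJ}$ is the length of the internal branch in standard errors. The function $\Psi$ converts it into the fraction of the error-free rate $t$ that survives. Letting $k\to\infty$ with $t$ fixed recovers the optimal rate of~\cite{Roc13}.

Finite sequences change the ranking of the methods. GLASS goes from optimal to inconsistent. ML beats $R^*$ and STEAC by an unbounded factor as $t\to0$ and $k\to\infty$, which supports the suggestion made in~\cite{Roc13}. However, ML is no longer the best method. On the atypical data sets that are hardest to classify, it fits an internal branch that is too short, and so it weighs the loci incorrectly.

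Our results have limits. They take $L\to\infty$ first and $k\to\infty$ second, and the prefactor in~\eqref{eq:sanov} is large. They therefore do not show that RML is preferable at moderate sample sizes. Under the Jukes--Cantor model, Claim~\ref{cl:opt} is asymptotically exact, but we do not know whether a single method can recover the last one percent on all trees. The strict suboptimality of ML is proved only for two states and known $\mu$. Sharp rates for more taxa, unequal population sizes, or no molecular clock are natural next questions.

\appendix

\section{Proofs}

\subsection{Preliminaries}

\paragraph{Definitions}
From now on, all times are multiplied by $\mu$. A species tree then has divergence times $a\le b$ in $[x_-,x_+]$ and coalescence rate $\nu=1/\mu$. Put
$$d=b-a,\qquad \sigma=\frac{\mu}{\sqrt{kJ}},\qquad\sigma_\ell=\frac{\mu}{\sqrt{kI(\ell)}},\qquad h(\lambda)=\lambda\Psi(\lambda).$$
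Then $t=\nu d$, $\sigma\asymp k^{-1/2}$ and $\beta(S)=\nu\sigma h(d/\sigma)$. Positive constants $c,C$ may change from line to line. They depend only on $\Theta$ and on quantities that have been fixed. We write $\mathcal N$ for a standard normal variable.

Let $\kl(q,f)=q\ln(q/f)-q+f\ge0$. For nonnegative functions of any total mass, $D(q\|f)$ denotes the sum or integral of $\kl(q,f)$. We will use the identity
\begin{equation}\label{eq:geo}
\min_{q\ge0}\big[s\,\kl(q,f)+(1-s)\kl(q,f')\big]=sf+(1-s)f'-f^sf'^{1-s},
\end{equation}
where the minimum is attained at $q=f^sf'^{1-s}$.

\paragraph{The function $\Psi$}
Let $\psi=\varphi/\Phi$. Differentiation gives
\begin{equation}\label{eq:logconc}
(\ln\psi)''(z)=-1-\psi'(z)=-\mathrm{Var}(\mathcal N\mid\mathcal N<z)<0.
\end{equation}
Hence $(\sqrt\Phi)'=\frac12\sqrt{\varphi\psi}$ is a log-concave probability density. Let $W$ be the difference of two independent variables with this density. Its density $f_W$ is symmetric and log-concave, and $f_W(0)=c_0$. Writing the difference in~\eqref{eq:beta} as an integral of $(\sqrt\Phi)'$ and expanding the square gives
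$$h(\lambda)=\int_0^\lambda\!\!\int_0^\lambda f_W(u-v)\,du\,dv=\E(\lambda-|W|)_+ .$$
Therefore
\begin{equation}\label{eq:mono}
\Psi(\lambda)\text{ increases to }1,\qquad \Psi(\lambda)/\lambda\text{ decreases from }c_0 .
\end{equation}
In particular, $\beta(S)\le t$ and $\beta(S)\asymp\min\{d,d^2/\sigma\}$.

\paragraph{Site patterns}
Consider a gene tree with topology $\ABC$ and coalescence times $x\le y$. Put $\rho=e^{-x/2}$ and $v=e^{-y}$. At a site, $\pA$ and $\pB$ differ with probability $p=p(x)$. Conditioning on the state at the central vertex gives
\begin{align*}
\xi_0&:=\P[\pC\ne\pA\mid\pA=\pB]=\Big(1-\frac1r\Big)\Big(1-v\,\frac{2+(r-2)\rho}{1+(r-1)\rho^2}\Big),\\
\xi_1&:=\P[\pC\notin\{\pA,\pB\}\mid\pA\ne\pB]=\Big(1-\frac2r\Big)\Big(1-\frac{2v}{1+\rho}\Big).
\end{align*}
The patterns $xyx$ and $yxx$ are equally likely, and $xyz$ is omitted when $r=2$. For $x\ge x_-/2$, all pattern probabilities are bounded below and have bounded derivatives.

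Let a dot denote the derivative in a direction with $\dot x=1$. The Fisher information in that direction is
\begin{equation}\label{eq:fisher}
\frac{\dot p^2}{p(1-p)}+(1-p)\frac{\dot\xi_0^2}{\xi_0(1-\xi_0)}+p\,\frac{\dot\xi_1^2}{\xi_1(1-\xi_1)},
\end{equation}
without the last term if $r=2$. At $(x,y)=(b,b+\mu\ell)$, the first term is $J/\mu^2$, and the minimum of~\eqref{eq:fisher} over $\dot y$ is $I(\ell)/\mu^2$. Thus $I(\ell)\ge J$. Choose $\dot y$ so that $\dot\xi_0=0$. For $r=2$, this shows $I(\ell)=J$.

For $r=4$, put $\omega=2v/(1+\rho)\le2\rho^2/(1+\rho)$. When $\xi_0$ is held constant, $\omega$ is proportional to $(1+3\rho^2)/(1+\rho)^2$, so
$$\frac{\dot\omega}{\omega}=-\frac{\rho(3\rho-1)}{(1+\rho)(1+3\rho^2)}.$$
The first term of~\eqref{eq:fisher} is $3\rho^4/[(1-\rho^2)(1+3\rho^2)]$, and the last is $\frac34(1-\rho^2)\dot\omega^2/(1-\omega^2)$. Inserting the bound on $\omega$ gives
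$$\frac{I(\ell)}J-1\le\frac{\rho^2(1-\rho)(3\rho-1)^2}{(1+3\rho+4\rho^2+4\rho^3)(1+3\rho^2)} .$$
For $\rho\le1/3$, the right side is at most $\rho^2(1-3\rho)^2\le1/144$. For $\rho\ge1/3$, we have
$$\rho(1+3\rho^2)-(3\rho-1)^2=(1-\rho)(6\rho-1-3\rho^2)\ge0.$$
Also $1+3\rho+4\rho^2+4\rho^3\ge12\rho^{23/12}$ by the AM--GM inequality. The right side is then at most $\rho^{13/12}(1-\rho)/12$. This is largest at $\rho=13/25$, where it is less than $0.02$. Hence $I(\ell)\le1.02\,J$.

\paragraph{Gene trees}
Fix a gene tree topology, and let $\tau\in\{a,b\}$ be the divergence time in $S$ of the pair that it joins first. On this topology, the times $x<y$ have density
\begin{equation}\label{eq:density}
\nu^2\exp\big(-\nu[(x-a)+(y-b)+(x-b)_+]\big)\,\mathbf 1\{x>\tau,\ y>b\}.
\end{equation}
Let $P^*$ be the law of $n$ under the star tree with time $b$ and rate $\nu$. Let $R_1$ and $R_2$ be its laws under $S$ and $S^\dagger$, given a coalescence in the internal branch. As in~\cite{MR17}, memorylessness gives a mixture representation:
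\begin{equation}\label{eq:mix}
P_S=e^{-t}P^*(1+\zeta_1),\qquad P_{S^\dagger}=e^{-t}P^*(1+\zeta_2),\qquad\zeta_j=(e^t-1)\frac{R_j}{P^*}.
\end{equation}
With~\eqref{eq:bhat}, this shows $\opt(S)\le t$.

\paragraph{Pairs of taxa}
A pair with divergence time $\tau$ coalesces at time $x=\tau+\mathrm{Exp}(\nu)$. Given $x$, the fraction $\hat p$ of sites at which it differs is $\mathrm{Bin}(k,p(x))/k$. Let $w\in[x_-,x_+]$. By Hoeffding's inequality, the conditional probability that exactly one of $\hat p\le p(w)$ and $x\le w$ holds is at most
$$e_w(x)=\exp\big(-ck\min\{(x-w)^2,1\}\big).$$
Integrating over $x$ gives
\begin{equation}\label{eq:threshold}
\P[\hat p\le p(w)]=1-e^{-\nu(w-\tau)_+}+O(\sigma).
\end{equation}
We write $\hat p_1$ and $\hat p_2$ for the pairs $\mathrm{AB}$ and $\mathrm{AC}$, and we set
$$Z_j=\frac{\hat p_j-p(b)}{\sigma p'(b)}.$$
The first lemma is an order-of-magnitude bound. Its threshold argument follows~\cite{MR17}.

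\begin{lemma}\label{lem:crude}
Let $S,S'\in\overline\Theta$. Let $\Delta$ be the largest difference between the divergence times of a pair of taxa in $S$ and in $S'$, and let $H=\sum(\sqrt{P_S}-\sqrt{P_{S'}})^2$. For large $k$ and every law $Q$,
$$|\nu-\nu'|\le C(\sqrt H+\Delta),\qquad c\min\{\Delta,\Delta^2/\sigma\}\le H\le D(Q\|P_S)+D(Q\|P_{S'}).$$
\end{lemma}

\begin{proof}
The last inequality is~\eqref{eq:geo} with $s=1/2$. For any pair, $\E\hat p=(1-1/r)(1-e^{-\tau}\nu/(\nu+1))$. The values of this mean under $S$ and $S'$ differ by at most $\sqrt H$. This gives the first inequality.

For the middle one, we may assume that some pair has divergence times $\tau$ in $S$ and $\tau'=\tau+\Delta$ in $S'$. Let $E=\{\hat p\le p(\tau')\}$, and write $F(\tau,\nu)$ for its probability. The bound $e_{\tau'}$ shows that $F(\tau',\nu)$ and $\partial_\nu F(\tau',\nu)$ are $O(\sigma)$. For $x\le\tau'$, monotonicity and the central limit theorem give $\P[E\mid x]\ge1/3$. By memorylessness,
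$$F(\tau,\nu)-F(\tau',\nu)\ge(1-e^{-\nu\Delta})(1/3-C\sigma)\ge c\Delta .$$
Hence $P_S(E)-P_{S'}(E)\ge c\Delta-C\sigma(\sqrt H+\Delta)$. Both probabilities are $O(\Delta+\sigma)$, so Cauchy--Schwarz bounds their difference by $C\sqrt{H(\Delta+\sigma)}$. It follows that $H\ge c\Delta^2/(\Delta+\sigma)$.
\end{proof}

\paragraph{Local likelihoods}
Consider a sequence $k\to\infty$ along which $b$ and $\nu$ converge, and fix $K>0$. A \emph{local tree} is a species tree, possibly a star, with rate $\nu$ and both divergence times in $[b-K\sigma,b+K\sigma]$.

A \emph{boundary law} is the law of $n$ for a random gene tree of the following kind. First choose, in any random way, a topology and times $b-K\sigma\le x\le\tilde b\le b+K\sigma$. Then let $y=\tilde b+\mathrm{Exp}(\nu)$, with an independent exponential. For example, the laws $R_1,R_2$ of a local tree are boundary laws.

\begin{lemma}\label{lem:local}
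(a) For boundary laws $R,R'$, local trees $U,V$ and fixed $q\ge1$,
$$\E_R[(\sigma R'/P_U)^q]\le C,\qquad \E_R[(P_V/P_U)^q]\le C.$$

(b) Let $n$ be generated on a gene tree $G_0$ with topology $\ABC$ and times $x_0,y_0$. Suppose that $|x_0-b|\le K\sigma$ and $\nu(y_0-b)\to\ell>0$. There are random variables $\hat x$ and $\Xi>0$ such that $(\hat x-x_0)/\sigma_\ell\Rightarrow\mathcal N$ and, for every sequence of local trees $U$,
$$P_U(n)=(1+o_{\P}(1))\,\Xi\,\Phi\Big(\frac{\hat x-\tau}{\sigma_\ell}\Big).$$
Here $\tau$ is the divergence time of $\pA$ and $\pB$ in $U$. If $U$ has topology $\ABC$ and times $a_U<b_U$, then its ratios in~\eqref{eq:mix} satisfy
$$\zeta_1=(1+o_{\P}(1))\Big(\frac{\Phi((\hat x-a_U)/\sigma_\ell)}{\Phi((\hat x-b_U)/\sigma_\ell)}-1\Big),\qquad\zeta_2=o_{\P}\Big(\frac{b_U-a_U}\sigma\Big).$$
If $r=2$, then $(\hat x-b)/\sigma=Z_1+o_{\P}(1)$.
\end{lemma}

\begin{proof}
Let $\pi(G)$ be the vector of pattern probabilities on the gene tree $G$, and let $M_G$ be the corresponding multinomial law of $n$.

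(a) Suppose $G'$ is obtained by shifting both times of $G$ by $O(\sigma)$. Then
$$\sum M_G^{q+1}/M_{G'}^q=\Big(\sum\pi(G)^{q+1}/\pi(G')^q\Big)^k\le(1+C\sigma^2)^k\le C.$$
Shift the gene tree that defines $R$ by an independent uniform amount in $[2K\sigma,(2K+1)\sigma]$, and let $\widetilde R$ be the resulting law of $n$. Joint convexity of $(u,v)\mapsto u^{q+1}/v^q$ gives $\sum R^{q+1}/\widetilde R^q\le C$.

The shifted gene tree has $x\in[b+K\sigma,b+(3K+1)\sigma]$, and its density is at most $C\sigma^{-1}e^{-\nu y}$. By~\eqref{eq:density}, $P_U\ge c\sigma\widetilde R$. Hence $\sum P_U(\sigma R/P_U)^{q+1}\le C\sigma$. The same holds for $R'$, and H\"older's inequality gives the first bound.

Now let $R'$ have a uniform topology and $x=\tilde b$ uniform in $[b-K\sigma,b+K\sigma]$. By~\eqref{eq:density}, $P_V\le C(P_U+\sigma R')$. This gives the second bound.

(b) We use Laplace's method. By tightness, it suffices to work on the event $|n/k-\pi(G_0)|\le K'/\sqrt k$ for a fixed $K'$. On this event, Pinsker's inequality gives
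$$\frac{M_G(n)}{M_{G_0}(n)}=e^{kD(n/k\|\pi(G_0))-kD(n/k\|\pi(G))}\le Ce^{-ck|\pi(G)-\pi(G_0)|^2}.$$
The three pairwise difference probabilities are linear functions of $\pi(G)$. So the ratio is at most $Ce^{-ck}$ outside a fixed neighbourhood of $G_0$, and in particular on the other topologies. Inside the neighbourhood, write $G=G_0+\theta/\sqrt k$. There the ratio is at most $Ce^{-c|\theta|^2}$. By Taylor expansion it equals
$$\exp\big(\theta^{\mathsf T}\mathcal I\hat\theta-\tfrac12\theta^{\mathsf T}\mathcal I\theta+o(1)\big),$$
uniformly for bounded $\theta$. Here $\mathcal I$ is the information matrix at $G_0$ in the present units, and $\mathcal I\hat\theta$ is the score divided by $\sqrt k$. Thus $\hat\theta$ is asymptotically centred normal with covariance $\mathcal I^{-1}$. Put $\hat x=x_0+\hat\theta_1/\sqrt k$.

For bounded $\theta$, the density~\eqref{eq:density} of $U$ is $(\nu^2e^{-\ell}+o(1))\mathbf 1\{x>\tau\}$. Integrating the Gaussian factor over $y$ leaves a multiple of the normal density in $x$ with mean $\hat x$ and variance $\sigma_\ell^2$. Integrating this over $x>\tau$ gives the formula for $P_U$, with $\Xi\asymp M_{G_0}(n)/k$ not depending on $U$.

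The numerator $(e^t-1)R_1$ of $\zeta_1$ is $e^t=1+o(1)$ times the same integral over $a_U<x<b_U$. The approximation is uniform in $x$ on this interval, so its relative error is $o(1)$ however short the interval is. This gives the formula for $\zeta_1$. The bound on $\zeta_2$ follows from $R_2(n)\le Ce^{-ck}M_{G_0}(n)$.

If $r=2$, the likelihood factors in the coordinates $(x,\xi_0)$. Then $\hat x=x_0+(\hat p_1-p(x_0))/p'(x_0)$, which gives the last statement.
\end{proof}

Part (b) holds for every sequence $x_0$ in the stated range, so it also applies conditionally on a random $x_0$.

\subsection{Optimal rate}

We prove the main formula of Claim~\ref{cl:opt}. The other statements then follow from~\eqref{eq:mono} and the bounds on $I(\ell)$. For uniformity, it suffices to treat sequences along which $b$ and $\nu$ converge and $\lambda=d/\sigma$ converges in $[0,\infty]$.

\paragraph{Long branches}
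Suppose $\lambda\to\infty$. Then $\beta(S)\sim t$, and the claimed expression is also asymptotic to $t$. We know that $\opt\le t$. Claim~\ref{cl:rml}, which is proved independently below, gives $\opt\ge(1-o(1))t$.

\paragraph{Short branches}
Suppose $\lambda$ is bounded, so that $t\to0$. Write $(\zeta_1-\zeta_2)^2=\zeta_1(\zeta_1-\zeta_2)+\zeta_2(\zeta_2-\zeta_1)$. By~\eqref{eq:bhat}, \eqref{eq:mix} and symmetry,
\begin{equation}\label{eq:chi}
\begin{gathered}
1-e^{-\opt}=\tfrac12e^{-t}\sum P^*\big(\sqrt{1+\zeta_1}-\sqrt{1+\zeta_2}\big)^2=(1-e^{-t})\,\E_{R_1}[\chi],\\
\chi=\frac{\zeta_1-\zeta_2}{(\sqrt{1+\zeta_1}+\sqrt{1+\zeta_2})^2}.
\end{gathered}
\end{equation}
Since $|\chi|/\lambda\le C\sigma(R_1+R_2)/P^*$, Lemma~\ref{lem:local}(a) shows that $\chi/\lambda$ is uniformly integrable.

Under $R_1$, we have $y_0=b+\mu\ell$ with $\ell\sim\mathrm{Exp}(1)$. Independently, $(b-x_0)/d$ is asymptotically uniform on $[0,1]$. Condition on $\ell$, let $\lambda_\ell=\lim d/\sigma_\ell$, and apply Lemma~\ref{lem:local}(b).

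If $\lambda_\ell>0$, then $(\hat x-b)/\sigma_\ell$ converges in law to a variable $Z$ with density $(\Phi(z+\lambda_\ell)-\Phi(z))/\lambda_\ell$, and
$$\chi\Rightarrow\frac{\Phi(Z+\lambda_\ell)-\Phi(Z)}{(\sqrt{\Phi(Z+\lambda_\ell)}+\sqrt{\Phi(Z)})^2}.$$
This limit has mean $\Psi(\lambda_\ell)$. If $\lambda_\ell=0$, then $\chi/(d/\sigma_\ell)\Rightarrow\psi(\mathcal N)/4$, which has mean $c_0$.

In both cases, the limit law of $\chi/\lambda$ given $\ell$ has mean $\lim\Psi(d/\sigma_\ell)/\lambda$. The ratio $\Psi(d/\sigma_\ell)/\lambda$ is bounded above and below, uniformly in $\ell$. Uniform integrability and bounded convergence now give
$$\E_{R_1}[\chi]\sim\int_0^\infty e^{-\ell}\,\Psi(d/\sigma_\ell)\,d\ell .$$
Since $d/\sigma_\ell=t\sqrt{kI(\ell)}$, the claim follows from~\eqref{eq:chi}.

\subsection{RML}

\paragraph{The limiting problem}
Fix $M,\gamma>0$. For $z\in[-M,M]$, put
$$\Phi_u(z)=\Phi\Big(\frac{z-u}\gamma\Big),\qquad\psi_u(z)=-\partial_u\ln\Phi_u(z)=\frac1\gamma\,\psi\Big(\frac{z-u}\gamma\Big).$$
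Integrals in $z$ are over $[-M,M]$. Let $h_M(a,b)=\int(\sqrt{\Phi_a}-\sqrt{\Phi_b})^2$.

\begin{lemma}\label{lem:ideal}
Let $a<b$ and $a'<b'$ be real numbers. For every pair $q=(q_1,q_2)$ of nonnegative functions, at least one of the following is nonnegative:
\begin{align*}
\mathcal E(q)&=D(q_1\|\Phi_a)+D(q_2\|\Phi_b)-h_M(a,b),\\
\mathcal F(q)&=D(q_1\|\Phi_{b'})+D(q_2\|\Phi_{a'})-h_M(a',b').
\end{align*}
\end{lemma}

\begin{proof}
Put $m=\sqrt{\Phi_a\Phi_b}$ and $m'=\sqrt{\Phi_{a'}\Phi_{b'}}$. Expanding the divergences gives
\begin{equation}\label{eq:expand}
\begin{aligned}
\mathcal E(q)&=D(q_1\|m)+D(q_2\|m)+\tfrac12\int(q_2-q_1)\ln(\Phi_a/\Phi_b),\\
\mathcal F(q)&=D(q_1\|m')+D(q_2\|m')+\tfrac12\int(q_1-q_2)\ln(\Phi_{a'}/\Phi_{b'}).
\end{aligned}
\end{equation}
By~\eqref{eq:geo}, for $s\in[0,1]$ the functional $s\mathcal E+(1-s)\mathcal F$ is minimized at
$$q_1^s=\Phi_a^s\Phi_{b'}^{1-s},\qquad q_2^s=\Phi_b^s\Phi_{a'}^{1-s}.$$
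Its minimum is
$$\Gamma(s)=\int\big(2sm+2(1-s)m'-q_1^s-q_2^s\big).$$
It suffices to prove that $\Gamma^*(a',b'):=\max_s\Gamma(s)$ is nonnegative.

\emph{Step 1: intervals that are not nested.} If $(a-a')(b-b')\ge0$, then
$$\Gamma(\tfrac12)=\int\big(\sqrt{\Phi_a}-\sqrt{\Phi_{a'}}\big)\big(\sqrt{\Phi_b}-\sqrt{\Phi_{b'}}\big)\ge0,$$
because $\Phi_u$ decreases in $u$.

\emph{Step 2: an extremal counterexample.} The statement is unchanged if we exchange $(a,b,q_1)$ with $(a',b',q_2)$. So suppose that $\Gamma^*(a_0',b_0')<0$ for some $a_0'<a<b<b_0'$. Let $(a',b')$ minimize the continuous function $\Gamma^*$ on $[a_0',a]\times[b,b_0']$. By Step~1, $a'<a$ and $b'>b$.

We have $\partial_s^2\Gamma<0$ and $\partial_s\Gamma=\mathcal E(q^s)-\mathcal F(q^s)$. At $s=1$, we have $\mathcal E(q^1)=-h_M(a,b)<0$, while $\mathcal F(q^1)>0$ by~\eqref{eq:expand}. At $s=0$ the signs are reversed. So the maximizer $s$ is unique and interior, and it depends smoothly on $(a',b')$. At this $s$,
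\begin{equation}\label{eq:neg}
\mathcal E(q^s)=\mathcal F(q^s)=\Gamma^*(a',b')<0 .
\end{equation}
Within the rectangle we may increase $a'$ or decrease $b'$. Minimality therefore gives
\begin{equation}\label{eq:foc}
\begin{aligned}
\partial_{a'}\Gamma^*&=(1-s)\int(q_2^s-m')\psi_{a'}\ge0,\\
\partial_{b'}\Gamma^*&=(1-s)\int(q_1^s-m')\psi_{b'}\le0 .
\end{aligned}
\end{equation}

\emph{Step 3: sign changes.} By~\eqref{eq:logconc}, the ratio $\psi_v(z)/\psi_u(z)$ increases in $z$ whenever $u<v$. That is, the kernel $\psi_u(z)$ is totally positive of order two. We apply the usual sign-change argument for such kernels~\cite{Kar68} twice. First,
\begin{align*}
\ln(q_1^s/m')&=-\tfrac12\int_{a'}^a\psi_u\,du+(s-\tfrac12)\int_a^{b'}\psi_u\,du,\\
\ln(q_2^s/m')&=(\tfrac12-s)\int_{a'}^b\psi_u\,du+\tfrac12\int_b^{b'}\psi_u\,du .
\end{align*}
In each line, the coefficient of $\psi_u$ is nondecreasing in $u$. It is therefore nonpositive to the left of some $u_j$ and nonnegative to the right. After division by $\psi_{u_j}(z)$, the line is nondecreasing in $z$. Hence there is a $z_j\in[-M,M]$ such that $q_j^s-m'$ is nonpositive to the left of $z_j$ and nonnegative to the right.

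Second, $\psi_u(z)/\psi_u(z_j)$ increases in $u$ for $z>z_j$ and decreases in $u$ for $z<z_j$. So the function
$$u\longmapsto\frac1{\psi_u(z_j)}\int(q_j^s-m')\psi_u$$
is nondecreasing. With~\eqref{eq:foc}, this gives
$$\int(q_2^s-m')\psi_u\ \ge\ 0\ \ge\int(q_1^s-m')\psi_u\qquad\text{for all }u\in[a',b'].$$
Subtract, and integrate over $u\in[a,b]$. We obtain $\int(q_2^s-q_1^s)\ln(\Phi_a/\Phi_b)\ge0$. Then $\mathcal E(q^s)\ge0$ by~\eqref{eq:expand}, which contradicts~\eqref{eq:neg}.
\end{proof}

\paragraph{Separation for finite sequences}
We now transfer Lemma~\ref{lem:ideal} to the sequence model. The two balls may have radii of different orders. The proof therefore places all additive errors in the larger one.

\begin{lemma}\label{lem:sep}
Let $0<\eps<1$. For all large $k$, and all $S,S'\in\Theta$ with different topologies, no law $Q$ satisfies both
\begin{equation}\label{eq:both}
D(Q\|P_S)\le(1-\eps)\beta(S),\qquad D(Q\|P_{S'})\le(1-\eps)\beta(S').
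\end{equation}
\end{lemma}

\begin{proof}
Suppose that~\eqref{eq:both} holds along a sequence $k\to\infty$. By relabelling, we may assume that $\beta(S)\le\beta(S')$, that $S$ has topology $\ABC$, and that $S'$ has topology $\ACB$. Primes refer to $S'$. The pair $\mathrm{AB}$ diverges at $a$ in $S$ and at $b'$ in $S'$. The pair $\mathrm{AC}$ diverges at $b$ in $S$ and at $a'$ in $S'$.

Let $\Delta$ be as in Lemma~\ref{lem:crude}, and let $\Sigma=(b'-a)_++(b-a')_+$. Then
$$d+d'\le\Sigma,\qquad\Delta\le\Sigma\le2\Delta .$$
Pass to a subsequence along which $b$ and $\nu$ converge and $\Lambda=\Delta/\sigma$ either tends to infinity or is bounded.

\medskip
\emph{Case 1: $\Lambda\to\infty$.} Let $E=\{\hat p_1\le p(b')\}$. By~\eqref{eq:threshold}, $P_{S'}(E)=o(\Delta)$. Since
$$\kl\big(Q(E),P_{S'}(E)\big)\le D(Q\|P_{S'})\le\nu'd'\le C\Delta,$$
we must have $Q(E)=o(\Delta)$. Also, $P_S(E)\le C\Delta$ and $P_S(E^c)=e^{-\nu(b'-a)_+}+o(\Delta)$. Reducing the data to the indicator of $E$ gives
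$$D(Q\|P_S)\ge Q(E)\ln\frac{Q(E)}{C\Delta}+Q(E^c)\ln\frac{Q(E^c)}{P_S(E^c)}=\nu(b'-a)_++o(\Delta).$$
As $\beta(S)\le\nu d$, we get $(b'-a)_+\le(1-\eps)d+o(\Delta)$. The same argument for the pair $\mathrm{AC}$ gives $(b-a')_+\le(1-\eps)d'+o(\Delta)$. Adding the two yields $\Sigma\le(1-\eps+o(1))\Sigma$, a contradiction.

\medskip
\emph{Case 2: $\Lambda$ is bounded.} Lemma~\ref{lem:crude} gives $c\Lambda^2\sigma\le H\le2\beta(S')\le C\Lambda^2\sigma$. Therefore
\begin{equation}\label{eq:scales}
\beta(S')\asymp\Lambda^2\sigma,\qquad|\nu-\nu'|=O(\Lambda\sqrt\sigma)=o(\Lambda).
\end{equation}
Write $\bar\tau=(\tau-b)/\sigma$. The four rescaled divergence times lie in $[-2\Lambda,2\Lambda]$.

\emph{Choice of window.} We fix $\gamma>1$ close to $1$, and then $M$ large, so that eventually
\begin{equation}\label{eq:radii}
\nu\sigma h_M(\bar a,\bar b)\ge(1-\eps/2)\beta(S),\qquad\nu\sigma h_M(\bar a',\bar b')\ge(1-\eps/2)\beta(S').
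\end{equation}
This is possible for the following reasons. Over the whole line, the integral defining $h_M(u,v)$ equals $h((v-u)/\gamma)$. By~\eqref{eq:mono}, this is at least $h(v-u)/\gamma^2$, and $h(v-u)\ge c(v-u)^2$ for bounded $u,v$. By Cauchy--Schwarz, the part from $|z|>M$ is at most $(v-u)^2$ times a quantity that vanishes as $M\to\infty$. Finally, $\nu'/\nu\to1$ and $\sigma'/\sigma\to1$, so~\eqref{eq:mono} gives $\beta(S')\sim\nu\sigma h(d'/\sigma)$.

\emph{Reduction of the data.} Let $Y_j=Z_j+\sqrt{\gamma^2-1}\,\mathcal N_j$ for $j=1,2$, with independent standard normals $\mathcal N_j$. If exactly one $Y_j$ lies in $[-M,M]$, record $(j,Y_j)$. Otherwise record a blank. Let $q_j$, $f_j$ and $f_j'$ be the densities of the record $(j,z)$ under $Q$, $P_S$ and $P_{S'}$. By data processing, and since $\kl\ge0$ on the blank,
\begin{equation}\label{eq:dp}
\sum_jD(q_j\|f_j)\le(1-\eps)\beta(S),\qquad\sum_jD(q_j\|f_j')\le(1-\eps)\beta(S').
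\end{equation}
Put $(u_1,u_2)=(\bar a,\bar b)$ and $(u_1',u_2')=(\bar b',\bar a')$. Define $\eta_j$ and $\eta_j'$ by
$$f_j=\nu\sigma\Phi_{u_j}e^{\eta_j},\qquad f_j'=\nu\sigma\Phi_{u_j'}e^{\eta_j'}.$$
We show that, uniformly on $[-M,M]$,
\begin{equation}\label{eq:eta}
\eta_j=o(1),\qquad\eta_j-\eta_j'=o(\Lambda).
\end{equation}

Let $g_x(z)$ be the density of $Y_j$ given that its pair coalesces at $x$. By the central limit theorem, $g_{b+\sigma u}(z)\to-\partial_u\Phi_u(z)$ uniformly for bounded $u$ and $z$. By Hoeffding's inequality, $g_x(z)\le Ce_b(x)$ for $|z|\le M$, after decreasing the constant in $e_b$. The marginal density of $Y_j$ is
$$f(z;\tau,\nu)=\int_\tau^\infty\nu e^{-\nu(x-\tau)}g_x(z)\,dx .$$
For bounded $u=\bar\tau$, it follows that
$$f=\nu\sigma(\Phi_u+o(1)),\qquad\partial_\tau f=\nu f-\nu g_\tau=\nu(\partial_u\Phi_u+o(1)),\qquad\partial_\nu f=O(\sigma).$$
Thus $\ln(f/\Phi_{\bar\tau})$ has $\tau$-derivative $o(1/\sigma)$ and $\nu$-derivative $O(1)$. With~\eqref{eq:scales}, this proves~\eqref{eq:eta} for the marginal densities.

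To obtain $f_j$, we subtract the density of the event $\{Y_j=z,\ |Y_{3-j}|\le M\}$. Given the gene tree, that density is at most $Ce_b(y)$, since one of the two pairs coalesces at the root time $y$. By~\eqref{eq:density}, the gene tree densities under $S$ and $S'$ are supported on $b-2\Delta\le x\le y$ and are at most $Ce^{-cy}$. They differ by at most
$$Ce^{-cy}\big(\Delta+|\nu-\nu'|+\mathbf 1\{|x-b|\le2\Delta\}\big).$$
So the subtracted term is $O(\sigma^2)$, and its values under $S$ and $S'$ differ by
$$O\big((\Delta+|\nu-\nu'|)\sigma^2+\Delta\sigma\big)=O(\Lambda\sigma^2).$$
The marginal densities are of order $\sigma$ and differ by $O(\Lambda\sigma)$. The subtraction therefore changes $\eta_j$ by $O(\sigma)$ and $\eta_j-\eta_j'$ by $O(\Lambda\sigma)$. This proves~\eqref{eq:eta}.

\emph{Comparison with the limit.} For $|\theta|\le\delta\le1$, we have
\begin{equation}\label{eq:perturb}
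\kl(q,fe^\theta)=\kl(q,f)+\theta(f-q)+f(e^\theta-1-\theta)\le(1+\delta)\kl(q,f)+\frac{2\theta^2}\delta f .
\end{equation}
Indeed, $\kl(q,fe^{-\theta/\delta})\ge0$ gives $\theta(f-q)\le\delta\,\kl(q,f)+\theta^2f/\delta$.

Set $\tilde q_j=q_je^{-\eta_j}/(\nu\sigma)$. By the homogeneity of $\kl$, \eqref{eq:dp} and~\eqref{eq:eta},
$$\nu\sigma\sum_jD(\tilde q_j\|\Phi_{u_j})=\sum_j\int e^{-\eta_j}\kl(q_j,f_j)\le(1-\eps+o(1))\beta(S).$$
Using also~\eqref{eq:perturb} with $\delta=\eps/4$, and $\int f_j'=O(\sigma)$, we get
\begin{align*}
\nu\sigma\sum_jD(\tilde q_j\|\Phi_{u_j'})&=\sum_j\int e^{-\eta_j}\kl\big(q_j,f_j'e^{\eta_j-\eta_j'}\big)\\
&\le(1-3\eps/4+o(1))\beta(S')+o(\Lambda^2\sigma).
\end{align*}
The last term is $o(\beta(S'))$ by~\eqref{eq:scales}. In view of~\eqref{eq:radii}, both $\mathcal E(\tilde q)$ and $\mathcal F(\tilde q)$ are eventually negative for the rescaled times. This contradicts Lemma~\ref{lem:ideal}.
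\end{proof}

\paragraph{Decay rate}
Suppose that $D(\widehat Q\|P_S)<(1-\eps)\beta(S)$. Then the true topology has score below $1-\eps$. By Lemma~\ref{lem:sep}, each other topology has score at least $1-\eps$, so RML succeeds. By~\eqref{eq:sanov}, $\alpha_{\mathrm{RML}}(S)\ge(1-\eps)\beta(S)$. This proves Claim~\ref{cl:rml}.

\subsection{ML}

\paragraph{Lower bound}
If ML fails, then $D(\widehat Q\|P_{S'})\le D(\widehat Q\|P_S)$ for some $S'\in\overline\Theta$ that is a star or has a wrong topology. For such a tree, $\Delta\ge d/2$. Lemma~\ref{lem:crude} gives $D(\widehat Q\|P_S)\ge c\beta(S)$. The first part of Claim~\ref{cl:ml} now follows from~\eqref{eq:sanov} and Claim~\ref{cl:opt}.

\paragraph{Definitions}
For the second part, let $r=2$ and $S=S_k$. Thus $b$ and $\nu$ are fixed, $a=b-\lambda\sigma$, and $\opt\sim\nu\sigma h(\lambda)$. The limit for RML follows from Claims~\ref{cl:opt} and~\ref{cl:rml}. We construct a law $Q$ with $D(Q\|P_S)\le(1-c)\opt$ near which ML fails. It is a perturbation of the probability law
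$$Q^*=e^{\opt}\sqrt{P_SP_{S^\dagger}}.$$

By Lemma~\ref{lem:crude}, we can fix $K\ge\lambda$ such that, whenever $D(\widehat Q\|P_S)\le2\opt$, every maximizer of the likelihood is a local tree. Use $\Phi_u$ and $\psi_u$ with $\gamma=1$, now on the whole line. Put
$$m=\sqrt{\Phi_{-\lambda}\Phi_0},\qquad T(u)=\int m\psi_u .$$
We will use that $-1<\psi'<0$ and $\psi''>0$~\cite{Sam53}. The function $T$ is continuous and increasing, and $T(-\lambda)<\int\Phi_{-\lambda}\psi_{-\lambda}=1$. Fix $u_0\in(-\lambda,0)$ with $T(u_0)<1$.

Next choose a continuous, compactly supported $w_0$ with $|w_0|\le1/2$ such that $F(u)=\int w_0m\psi_u$ satisfies
\begin{equation}\label{eq:F}
F<0\text{ on }[u_0,K],\qquad\int_{-\lambda}^0F(u)\,du>0 .
\end{equation}
These conditions define a nonempty open cone in $C[-\lambda,K]$. So $w_0$ exists if the functions $F$, without the bound on $w_0$, are dense. Suppose that a signed measure $\varpi$ on $[-\lambda,K]$ annihilates all of them. Then $\psi*\varpi=0$, and so $\psi''*\varpi=0$. As $\psi''$ is positive and integrable, its Fourier transform is nonzero near the origin. The Fourier transform of $\varpi$ is entire and vanishes there, so $\varpi=0$. Density follows from the Hahn--Banach theorem.

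Let $w=w_0(Z_1)-w_0(Z_2)$ and $Q=Q^*(1+\delta w)$, for a small $\delta>0$ chosen below. Exchanging $\pB$ and $\pC$ preserves $Q^*$ and reverses the sign of $w$. Hence $Q$ is a probability law.

\paragraph{Log-likelihood ratios}
Let $U$ be local trees with topology $\ABC$ and times $a_U<b_U$. Suppose that $(a_U-b)/\sigma\to u$ and $(b_U-b)/\sigma\to v$. Let $\overline F(u,v)$ be the average of $F$ on $[u,v]$, or $F(u)$ if $u=v$. We claim that
\begin{equation}\label{eq:llr}
\sum Q\ln\frac{P_U}{P_{U^\dagger}}=2\delta\nu(b_U-a_U)\big(\overline F(u,v)+o(1)\big).
\end{equation}
Apply~\eqref{eq:mix} to $U$. By symmetry, the left side equals
$$2\delta\sum Q^*w\ln(1+\zeta_1)=2\delta\big(e^{\nu(b_U-a_U)}-1\big)\,\E_{R_1}\Big[w\,\frac{Q^*}{P^*}\,\frac{\ln(1+\zeta_1)}{\zeta_1}\Big].$$
The integrand is uniformly integrable by Lemma~\ref{lem:local}(a). Under $R_1$, we have $Z_2\to\infty$ in probability. If $u<v$, then $Z_1$ has limiting density $(\Phi_u-\Phi_v)/(v-u)$. By Lemma~\ref{lem:local}(b),
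$$\frac{Q^*}{P^*}=\frac{m(Z_1)}{\Phi_v(Z_1)}+o_{\P}(1),\qquad\zeta_1=\frac{\Phi_u(Z_1)}{\Phi_v(Z_1)}-1+o_{\P}(1).$$
So the expectation tends to $(v-u)^{-1}\int w_0m\ln(\Phi_u/\Phi_v)=\overline F(u,v)$. If $u=v$, the limiting density is $\varphi(z-u)$ and $\zeta_1\to0$, so the limit is $F(u)$. This proves~\eqref{eq:llr}.

\paragraph{The divergence of $Q$}
We have $Q^*\le C(P_S+P_{S^\dagger})$, and $\{w\ne0\}$ has probability $O(\sigma)$ under both laws. Thus $D(Q\|Q^*)\le\delta^2\sum Q^*w^2\le C\delta^2\sigma$. Taking $U=S$ in~\eqref{eq:llr} gives
\begin{align*}
D(Q\|P_S)&=\opt+D(Q\|Q^*)-\frac12\sum Q\ln\frac{P_S}{P_{S^\dagger}}\\
&\le\opt+C\delta^2\sigma-\delta\nu\sigma\Big(\int_{-\lambda}^0F+o(1)\Big).
\end{align*}
By~\eqref{eq:F}, we can fix $\delta$ so small that $D(Q\|P_S)\le(1-c)\opt$ for large $k$. We also require $(1+2\delta)T(u_0)<1$.

\paragraph{Decay rate}
We show that, for large $k$, there is a neighbourhood of $Q$ on which $\ABC$ is never the unique likeliest topology. On that neighbourhood ML fails with probability at least $1/2$. Then~\eqref{eq:sanov} gives $\alpha_{\mathrm{ML}}(S)\le(1-c)\opt$, as required.

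Suppose that no such neighbourhood exists along a sequence $k\to\infty$. For fixed $k$, we have $\ln(P_U/P_{U^\dagger})=O(b_U-a_U)$ uniformly in $U$. So we can choose laws $\widehat Q$ for which $\ABC$ is the unique likeliest topology, and which are so close to $Q$ that
$$D(\widehat Q\|P_S)\le2\opt,\qquad\widehat Q\le(1+2\delta)Q^*,\qquad\Big|\sum(\widehat Q-Q)\ln\frac{P_U}{P_{U^\dagger}}\Big|\le\frac{b_U-a_U}k$$
for all $U$. Now let $U$ maximize the likelihood. It is local, with topology $\ABC$ and $x_-<a_U<b_U$. Pass to a subsequence along which its rescaled times converge to $u\le v\le K$.

Differentiating~\eqref{eq:density} gives $\partial P_U/\partial a_U=\nu(P_U-R)$. Here $R$ is the boundary law with topology $\ABC$, $x=a_U$ and $\tilde b=b_U$. The likelihood is stationary in $a_U$, so Lemma~\ref{lem:local} yields
$$1=\E_R\big[\widehat Q/P_U\big]\le(1+2\delta)\,\E_R\big[Q^*/P_U\big]\longrightarrow(1+2\delta)\,T(u).$$
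Hence $u>u_0$, and $\overline F(u,v)<0$ by~\eqref{eq:F}. By~\eqref{eq:llr}, we then have $\sum\widehat Q\ln(P_U/P_{U^\dagger})<0$ for large $k$. So $U^\dagger$ is likelier than $U$, a contradiction. This proves Claim~\ref{cl:ml}.

\subsection{GLASS, $R^*$ and STEAC}

\paragraph{GLASS}
With probability tending to $1$ as $L\to\infty$, some locus has three identical sequences. All three minimum distances are then $0$. So the failure probability tends to $2/3$.

\paragraph{$R^*$}
Let $w$ be the probability that the estimated gene tree has a given wrong topology. By~\eqref{eq:mix} and symmetry, $w\ge e^{-t}/3$. If $w>1/3$, the method is inconsistent and its rate is $0$. Otherwise, Chernoff's theorem for the estimated topologies bounds the rate by $-\ln(2\sqrt{w(1-2w)}+w)$. This function decreases on $(0,1/3]$, which gives the stated bound.

\paragraph{STEAC}
The method fails if the sum over loci of $Y=\hat p_1-\hat p_2\in[-1,1]$ is positive. Since $Y$ takes both signs, Cram\'er's theorem~\cite[Theorem~2.2.3]{DZ98} shows that this event has decay rate $-\ln\inf_{s\ge0}\E e^{sY}$. Under $P^*$, the variable $Y$ is symmetric. Its variance is at least that of its conditional mean given the gene tree, which is bounded below independently of $k$. By~\eqref{eq:mix},
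$$\E e^{sY}\ge e^{-t}(1+cs^2)+(1-e^{-t})(1-s)\ge1-Ct^2 .$$
This gives the bound for small $t$. For the remaining $t$, it follows from $\alpha_{\mathrm{STEAC}}\le\opt\le t$. This proves Claim~\ref{cl:other}.

\end{document}
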